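# Wasserstein Robustness Calibrates Mixup: A Dimension-Free Bound and the Sharp Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixup trains a classifier on blends of examples, whereas its confidence is judged on clean and corrupted inputs. Hu et al. (2025) observed that adding Wasserstein distributionally robust optimization (W-DRO) improves the calibration of Mixup, but their theory controls only the risk on the mixed distribution. We prove that W-DRO converts such a risk bound into a calibration guarantee. Suppose that the inputs have unit norm, the class probabilities are Lipschitz, the mixing weight is $\mathrm{Beta}(a,a)$, and the $\infty$-Wasserstein radius is $\rho$. Then every predictor whose robust Mixup risk is within $\varepsilon$ of optimal has squared calibration error
$$O\big((\rho\log(1/\rho))^{2/3}+\varepsilon/\rho^{a}\big),$$
on clean data and under every label-blind corruption of size $\rho/2$. The bound holds for every input distribution, number of classes and mixing strength, and it does not depend on the dimension. Both terms are sharp up to the logarithm. The best radius gives the rate $\varepsilon^{2/(2+3a)}$, again up to a logarithm, which quantifies the calibration cost of stronger mixing. No such guarantee holds without W-DRO or without normalization.

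## 1 Introduction

A reliable classifier should stay accurate when its inputs are perturbed, and its confidence should match its chance of being right. Deep networks often fail the first requirement (Hendrycks and Dietterich, 2019) as well as the second (Guo et al., 2017). It is therefore important to know which training objectives deliver both.

Mixup (Zhang et al., 2018) trains on convex combinations of examples and their labels. It can improve calibration (Thulasidasan et al., 2019). It can also damage it, since a blend may land near real inputs that have a different label (Guo et al., 2019; Bouniot et al., 2025). The available theory covers special settings. Zhang et al. (2022) analyze linear classifiers on Gaussian data. Chidambaram et al. (2022) show that Mixup fits a finite dataset when no conflicting points are collinear. Chidambaram and Ge (2024) obtain a constant bound on the Kullback–Leibler error for a structured family of distributions, by mixing $d+1$ points in dimension $d$.

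W-DRO (Mohajerin Esfahani and Kuhn, 2018; Gao et al., 2024) instead minimizes the worst expected loss over a Wasserstein ball around a nominal distribution $\mathbb Q$:
$$\min_f\ \sup_{W_p(\mathbb P,\mathbb Q)\le\rho}\ \mathbb E_{\mathbb P}\,\ell(f(x),y).\tag{P}$$
For $p=\infty$ with labels held fixed, this is adversarial training, which Bungert et al. (2023) interpret as a nonlocal total variation penalty. Morris and Murray (2024) show that optimal binary decision regions converge to the Bayes region as $\rho\to0$. Morris, Murray and Stinson (2026) obtain the optimal, dimension-independent scaling in $\rho$ when the Bayes classifier is regular and nondegenerate. Frank (2025) bounds the excess adversarial error by the excess adversarial surrogate risk, extending Bartlett et al. (2006). These results concern decisions under the nominal distribution. They do not control predicted probabilities on clean data after training on blends.

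Hu et al. (2025) combine the two approaches in DRO-Augment. They report that strong mixing harms calibration and that a W-DRO penalty repairs much of the damage. Their theorem bounds the excess robust risk on the mixed distribution, which leaves their central question open: does a small robust Mixup risk imply calibration? The difficulty is that as little as a fraction of order $\rho^a$ of the blends may lie within distance $\rho$ of the clean data. A comparison of total risks that loses even $O(\rho)$ is therefore useless for $a\ge1$, the range of their main experiments.

We answer this question for the exact $\infty$-Wasserstein objective. Our contributions are the following.

1. We bound the calibration error of any predictor, on clean and corrupted inputs, by its excess robust Mixup risk (Theorems 3.1 and 3.2). The bound needs no density, margin or manifold assumption, and no regularity of the predictor beyond continuity.
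2. We prove lower bounds that match up to a logarithm (Theorems 3.4 and 3.5). They identify the trade-off between radius, mixing strength and calibration.
3. We show that the guarantee fails without W-DRO and without normalization. It also fails for the unconstrained gradient-penalty surrogate under strong mixing (Proposition 3.7).
4. We deduce a finite-sample rate that assumes no smoothness of the robust minimizer (Corollary 3.8).

## 2 Method

Let $(X,Y)$ take values in $\mathcal X\times\{1,\dots,K\}$, where $\mathcal X$ is a closed subset of the unit ball of $\mathbb R^d$. Write $\eta_j(x)=\mathbb P(Y=j\mid X=x)$. Let $(X',Y')$ be an independent copy, and let $\lambda\sim\mathrm{Beta}(a,a)$ be independent of both, with $a>0$. With $\bar\lambda=1-\lambda$, the mixed input and its soft label are
$$Z=\lambda X+\bar\lambda X',\qquad W=\lambda\mathbf e_Y+\bar\lambda\mathbf e_{Y'}.$$

A *predictor* is a continuous map $f$ from $\mathbb R^d$ to the probability vectors with positive entries. The loss is the cross-entropy $\ell(p,w)=-\sum_jw_j\log p_j$. As in the theory of Hu et al., we take $p=\infty$ in (P) and perturb only the input. The robust Mixup risk and its excess are
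$$D_\rho(f)=\mathbb E\max_{\|z-Z\|\le\rho}\ell(f(z),W),\qquad \mathcal E_\rho(f)=D_\rho(f)-D^*_\rho,$$
where $D_\rho^*$ is the infimum over all predictors. By universal approximation, it is also the infimum over ReLU or ReQU networks of unrestricted size. Plain Mixup is the case $\rho=0$.

Our analysis builds an explicit improvement of any given predictor. Wherever the odds between two classes are too far from those of nearby clean inputs, we move the logits toward the correct odds. The size of this correction decays exponentially as the discrepancy disappears, so the harm it can do is much smaller than $\rho^a$. The adversary cannot undo the improvement, because it attacks each label at a point where the correction favors that label. A predictor with small excess risk therefore has small discrepancies, even on the rare blends that lie near clean inputs.

## 3 Main Results

### 3.1 Distributions and Metrics

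We measure a predictor by
$$\Delta_\rho(f)^2=\mathbb E\max_{\|z-X\|\le\rho/2}\|f(z)-\eta(X)\|_1^2 .$$

This quantity controls the usual metrics. Call $X^c$ a *label-blind corruption of size $\rho/2$* if $\|X^c-X\|\le\rho/2$ and $X^c$ is independent of $Y$ given $X$. Clean data are the case $X^c=X$. Let $\hat Y$ be the predicted class at $X^c$ and $\hat P$ its confidence, and put
$$\mathrm{CE}(f)^2=\mathbb E\big(\mathbb P(Y=\hat Y\mid\hat P)-\hat P\big)^2 .$$
Since $\mathbb P(Y=j\mid X,X^c)=\eta_j(X)$, Jensen's inequality gives
$$|\text{accuracy}-\text{mean confidence}|\ \le\ \mathrm{ECE}(f)\ \le\ \mathrm{CE}(f)\ \le\ \Delta_\rho(f),\tag{1}$$
where ECE is the expected calibration error with any choice of bins. Moreover, $\max_j\eta_j(X)-\eta_{\hat Y}(X)\le\|f(X^c)-\eta(X)\|_1$. Hence the corruption accuracy is within $\Delta_\rho(f)$ of the clean Bayes accuracy.

The distribution enters our bound only through the following quantitative form of the non-collinearity condition of Chidambaram et al. (2022). A nondecreasing concave function $\omega:[0,\infty)\to[0,\infty)$ is a *chord modulus* if, for all $x_0,x,x'\in\mathcal X$ and $\lambda\in[0,1]$,
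$$\lambda\|\eta(x)-\eta(x_0)\|_\infty+\bar\lambda\|\eta(x')-\eta(x_0)\|_\infty\le\omega\big(\|\lambda x+\bar\lambda x'-x_0\|\big).\tag{2}$$
When $K=2$, we require only the weaker inequality whose left side is $\|\lambda\eta(x)+\bar\lambda\eta(x')-\eta(x_0)\|_\infty$.

The class $\mathcal H(s,L)$ consists of the distributions for which $\mathcal X$ lies on the unit sphere and $\eta$ is Hölder in the following sense, for all $x,x_0\in\mathcal X$.

- For $0<s\le1$ and any $K$, we require $\|\eta(x)-\eta(x_0)\|_\infty\le L\|x-x_0\|^s$.
- For $1<s\le2$ and $K=2$, we require $|\eta_1(x)-\eta_1(x_0)-\langle v(x_0),x-x_0\rangle|\le L\|x-x_0\|^s$, for some vectors with $\|v(x_0)\|\le L$.

The law of $X$ on the sphere is arbitrary.

### 3.2 Calibration Error Bound

Throughout, $0<\rho\le1$ and $N=(a+2)\log(4K/\rho)$.

**Theorem 3.1.** *There is a constant $C_K$, depending only on $K$, with the following property. For every distribution with chord modulus $\omega$, every $a>0$, every $r>0$ and every predictor $f$,*
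$$\Delta_\rho(f)^2\le C_K\Big[\omega(r)^2+\frac{\omega(r)}{r}\,\rho N+(\rho N)^2+\Big(\frac4\rho\Big)^a\mathcal E_\rho(f)\Big].$$

On the sphere, smoothness of $\eta$ already supplies a chord modulus (Lemma B.1). This gives our main guarantee.

**Theorem 3.2.** *For every distribution in $\mathcal H(s,L)$, in any dimension, and every predictor $f$,*
$$\Delta_\rho(f)^2\le C_K\Big[L^{\frac4{s+2}}(\rho N)^{\frac{2s}{s+2}}+(\rho N)^2+\Big(\frac4\rho\Big)^a\mathcal E_\rho(f)\Big].$$

Both theorems are proved in Appendix C.

**Remark 3.3.** Normalization can always be arranged without losing information. Rescale bounded inputs so that $\|x\|\le1/2$, and replace $x$ by $(x,\sqrt{1-\|x\|^2})$ before mixing. This preserves the Hölder condition, and it sends corruptions of size $\rho/4$ to corruptions of size at most $\rho/2$. One extra coordinate thus extends Theorem 3.2 to every bounded input distribution.

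### 3.3 The Robustness–Calibration Trade-off

The first term of Theorem 3.2 is a bias of the objective itself. In the following example it takes the form of underconfidence.

**Theorem 3.4.** *Fix $a>0$, $s\in(0,2]$, $L>0$ and $d\ge2$. There are $c,\rho_0>0$ such that, for each $\rho\le\rho_0$, some binary distribution in $\mathcal H(s,L)$ has the following property. Every predictor with $\mathcal E_\rho(f)\le\rho^{a+2}$ satisfies, on clean data,*
$$\text{accuracy}-\text{mean confidence}\ \ge\ c\,\rho^{s/(s+2)} .$$

The second term is also necessary. Let $\mathcal W(\rho,\varepsilon)$ be the supremum of the clean $\mathrm{CE}(f)^2$ over binary distributions in $\mathcal H(s,L)$ on $\mathbb R^d$ and predictors with $\mathcal E_\rho(f)\le\varepsilon$. This is the best calibration guarantee that an excess risk of $\varepsilon$ can certify.

**Theorem 3.5.** *Fix $a>0$, $s\in(0,2]$, $L>0$ and $d>2a+1$. There are $c,C,\rho_0>0$ such that, for all $\rho\le\rho_0$ and $\varepsilon>0$,*
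$$c\min\Big\{1,\ \rho^{\frac{2s}{s+2}}+\frac{\varepsilon}{\rho^a}\Big\}\ \le\ \mathcal W(\rho,\varepsilon)\ \le\ C\Big[\Big(\rho\log\frac1\rho\Big)^{\frac{2s}{s+2}}+\frac{\varepsilon}{\rho^a}\Big].$$
*Consequently, for small $\varepsilon$ and up to a factor $O(\log(1/\varepsilon))$,*
$$\inf_{0<\rho\le\rho_0}\mathcal W(\rho,\varepsilon)\ \asymp\ \varepsilon^{\frac{2s}{2s+a(s+2)}} .$$

**Remark 3.6.** Mixing has two separate costs. First, the exponent of $\varepsilon$ decreases strictly with $a$, although W-DRO keeps it positive. Second, any amount of mixing makes robustness more expensive. If $\lambda\equiv1$, the proof of Theorem 3.1 applies with $a=0$ and uses (2) only at $\lambda=1$. For Lipschitz $\eta$, W-DRO alone therefore has bias $O(\sqrt{\rho\log(1/\rho)})$. With Mixup, the bias can be of order $\rho^{1/3}$ for every $a>0$.

The next result shows the role of each assumption. Part (ii) concerns the variation-regularized surrogate of W-DRO (Gao et al., 2024), which Hu et al. use for training:
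$$R_{\rho,q}(f)=\mathbb E\,\ell(f(Z),W)+\rho\big(\mathbb E\|\nabla_z\ell(f(Z),W)\|^q\big)^{1/q}.$$

**Proposition 3.7.** *In (i) and (ii), let $K=2$, let $X$ be uniform on the unit sphere of $\mathbb R^d$ with $d>2a+1$, and let $\eta_1\equiv3/4$.*

*(i) There are smooth predictors with clean ECE equal to $1/8$ and arbitrarily small excess Mixup risk $\mathcal E_0$.*

*(ii) If $1\le q<a$, the same holds for the excess of $R_{\rho,q}$ over its infimum among smooth predictors, for every $\rho$.*

*(iii) Let $X$ instead be uniform on $[-1,1]\subset\mathbb R$, with $K=2$ and $\eta_1(x)=3/4-x^2/8$. For each $a>0$, the difference between accuracy and mean confidence tends to a positive constant whenever $\rho\to0$ and $\mathcal E_\rho(f)\to0$.*

Theorems 3.4 and 3.5 and Proposition 3.7 are proved in Appendix D.

### 3.4 Learning from Samples

Given $n$ independent examples, form $\lfloor n/2\rfloor$ blends from disjoint pairs, as Hu et al. do. Put
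$$\gamma=n^{-1/(2d+2)},\qquad B_n=\log(K/\gamma),\qquad \nu=2s+(a+1)(s+2),\qquad\rho_n=\gamma^{(s+2)/\nu}.$$
Let $\mathcal F_n$ consist of the predictors whose logits take values in $[-B_n,0]$ and are $(dB_n/\gamma)$-Lipschitz. Draw $\rho$ uniformly from $[\rho_n,2\rho_n]$, independently of the data. Let $\hat f$ minimize the empirical robust risk over $\mathcal F_n$ to within $\gamma$.

**Corollary 3.8.** *There is $C=C(K,d,a,s,L)$ such that, for large $n$ and every distribution in $\mathcal H(s,L)$,*
$$\mathbb E\,\Delta_\rho(\hat f)^2\le C(\log n)^C\,n^{-\frac{s}{(d+1)\nu}} .$$
*The same holds if $\mathcal F_n$ is replaced by a class of networks whose logits are within Hausdorff distance $\gamma$ of those of $\mathcal F_n$, in the supremum norm on the ball of radius $2$.*

The proof is in Appendix E. We do not claim that this rate in $n$ is optimal.

## 4 Conclusion and Discussion

A small Mixup risk does not imply calibration, but on normalized inputs a small robust Mixup risk does. Up to a logarithm, the worst-case squared error is $\rho^{2s/(s+2)}+\varepsilon/\rho^a$. This gives a rigorous counterpart to both observations of Hu et al.: stronger mixing makes calibration harder, and W-DRO restores it.

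The results concern the exact robust objective and corruptions smaller than the training radius. They do not predict the CIFAR-C numbers obtained with a gradient penalty. Indeed, Proposition 3.7 shows that under strong mixing a guarantee for that penalty must use the architecture or the optimizer. It remains open whether the logarithm is needed, whether smoothness $s>1$ helps when $K\ge3$, and what the exponents are for finite Wasserstein orders.

## A Notations

The Euclidean norm is $\|\cdot\|$, the closed ball is $B(z,r)$, and $u_+=\max\{u,0\}$. The vectors $\mathbf e_1,\dots,\mathbf e_K$ are the standard basis of $\mathbb R^K$. We write $\xi=(X,X',\lambda)$. Given $\xi$, the labels $Y$ and $Y'$ are independent, with laws $\eta(X)$ and $\eta(X')$.

For an ordered pair $\alpha=(i,j)$ of distinct classes and a probability vector $p$, let
$$\pi_\alpha(p)=\frac{p_j}{p_i+p_j},$$
with $0/0=0$. In any expression indexed by $\alpha$, the letters $i,j$ denote its two entries.

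## B Auxiliary Lemmas

**Lemma B.1.** *Every distribution in $\mathcal H(s,L)$ has the chord modulus $\omega(r)=4Lr^{s/2}$.*

*Proof.* Let $z=\lambda x+\bar\lambda x'$ and $r=\|z-x_0\|\le2$. Since $x,x',x_0$ have unit norm,
$$\lambda\|x-x_0\|^2+\bar\lambda\|x'-x_0\|^2=2\langle x_0-z,x_0\rangle\le2r .$$
By Jensen's inequality, $\lambda\|x-x_0\|^s+\bar\lambda\|x'-x_0\|^s\le(2r)^{s/2}\le2r^{s/2}$. This proves the claim for $s\le1$. For $s>1$, the linear terms add up to $\langle v(x_0),z-x_0\rangle$, whose absolute value is at most $Lr\le2Lr^{s/2}$. ∎

**Lemma B.2.** *For $0<u\le1/2$, we have $\mathbb P(\bar\lambda\le u)\ge u^a/2$. For all $u>0$, we have $\mathbb P(\lambda\bar\lambda\le u)\le C_au^a$.*

*Proof.* The density of $\bar\lambda$ is $(x(1-x))^{a-1}/\mathrm B(a,a)$. For $a\le1$, use $(1-x)^{a-1}\ge1$ and $a\mathrm B(a,a)=2\Gamma(a+1)^2/\Gamma(2a+1)\le2$, which follows from log-convexity of $\Gamma$. For $a\ge1$, use $(1-x)^{a-1}\ge2^{1-a}$, $\mathrm B(a,a)\le4^{1-a}$ and $2^a\ge a$. For the upper bound, $\lambda\bar\lambda\le u$ implies $\min\{\lambda,\bar\lambda\}\le2u$, and the density is $O(x^{a-1})$ on $(0,1/2]$. ∎

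**Lemma B.3.** *Let $g,p$ be probability vectors with $g_i+g_j\ge1/K$ and $p_i+p_j>0$. Then*
$$|\pi_\alpha(g)-\pi_\alpha(p)|\le K\|g-p\|_\infty,\qquad g_jp_i-g_ip_j\le(\pi_\alpha(g)-\pi_\alpha(p))_+ .$$

*Proof.* Both follow from the identities
$$(g_i+g_j)(p_i+p_j)\big(\pi_\alpha(g)-\pi_\alpha(p)\big)=g_jp_i-g_ip_j=(g_j-p_j)p_i-(g_i-p_i)p_j .\qquad∎$$

**Lemma B.4.** *For $k>0$, the function $\varphi(u)=k^{-1}\log(1+e^{ku})$ is positive, increasing and convex. It satisfies*
$$u_+\le\varphi(u)\le u_++\frac1k,\qquad\varphi(u)\le\frac{e^{ku}}k,\qquad\varphi'(u)\le\min\{1,e^{ku}\},\qquad(\log\varphi)'\le k .$$

*Proof.* With $y=e^{ku}$, we have $\varphi'=y/(1+y)$. Now use $y/(1+y)\le\log(1+y)\le y$ and $\max\{1,y\}\le1+y\le2\max\{1,y\}$. ∎

## C Calibration Analysis

We prove Theorem 3.1 by comparing $f$ with a modified predictor $h$. Comparison with a local modification is also the strategy of Morris and Murray (2024) for decision regions. Our exponential weights are in the spirit of Agmon's (1982) decay estimates, and our barriers use the extension formula of McShane (1934). In this appendix, $C$ denotes constants that depend only on $K$.

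### C.1 Parameters and Barriers

Set
$$A=8K^3,\quad M=A+1,\quad\Lambda=\frac{K\omega(r)}r,\quad t=K\omega(r)+\rho N+\sqrt{20AM\Lambda\rho N},\quad k=\frac Nt .$$
We must show that $\Delta_\rho(f)^2\le C[t^2+(4/\rho)^a\mathcal E_\rho(f)]$. Since $\Delta_\rho\le2$, we may assume $t\le1/(8KM)$. Then $\Lambda\rho\le t$ and $1/k\le t$. Concavity and monotonicity of $\omega$ give
$$K\omega(r')\le t+\Lambda r'\qquad(r'\ge0).\tag{3}$$
The choice of $N$ gives $N\ge1+\log K$ and
$$(4/\rho)^ae^{-N}\le\rho^2\le t^2 .\tag{4}$$

Replacing $f$ by $(1-e^{-N})f+e^{-N}/K$ raises $D_\rho(f)$ by at most $2e^{-N}$. It moves $f$ by at most $2e^{-N}$ in $\ell_1$. By (4), we may therefore assume that every entry of $f$ is at least $e^{-N}/K$.

Fix a class $m$ for which $\mathcal X_m=\{x\in\mathcal X:\eta_m(x)\ge1/K\}$ is nonempty. These sets cover $\mathcal X$ as $m$ varies. Let $\mathcal P$ be the set of ordered pairs of distinct classes that contain $m$, so that $|\mathcal P|\le2K$. For $\alpha\in\mathcal P$, define a barrier $b_\alpha$, together with a common tolerance $\theta$, by
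$$b_\alpha(z)=\min\Big\{1,\ \inf_{x_0\in\mathcal X_m}\big[\pi_\alpha(\eta(x_0))+\Lambda\|z-x_0\|\big]\Big\},\qquad\theta(z)=\min\big\{1,\ t+2\Lambda\operatorname{dist}(z,\mathcal X_m)\big\}.$$
These functions are $\Lambda$-Lipschitz and $2\Lambda$-Lipschitz respectively, and $\theta\ge t$.

Let $I_\alpha=\mathbf 1\{Y\in\{i,j\}\}$ and $I'_\alpha=\mathbf 1\{Y'\in\{i,j\}\}$. Put $J_\alpha=\lambda I_\alpha+\bar\lambda I_\alpha'=W_i+W_j$. We claim that
$$J_\alpha b_\alpha(Z)-\lambda I_\alpha\pi_\alpha(\eta(X))-\bar\lambda I'_\alpha\pi_\alpha(\eta(X'))\le\theta(Z)\quad\text{a.s.}\tag{5}$$
The left side is at most $1$. For each $x_0\in\mathcal X_m$, Lemma B.3, (2) and (3) also bound it by
$$\Lambda\|Z-x_0\|+K\omega(\|Z-x_0\|)\le t+2\Lambda\|Z-x_0\| .$$
Taking the infimum over $x_0$ proves (5). When $K=2$, we have $I_\alpha=I'_\alpha=1$ and $\pi_\alpha(p)=p_j$, so the weaker form of (2) suffices.

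The barriers are accurate near clean inputs. If $x\in\mathcal X_m$ and $z\in B(x,\rho/2)$, then
$$\theta(z)\le2t,\qquad\pi_\alpha(\eta(x))-2t\le b_\alpha(z)\le\pi_\alpha(\eta(x))+t .\tag{6}$$
The upper bounds follow from $\Lambda\rho\le t$. For the lower bound, Lemma B.3, (2) with $\lambda=1$, and (3) give $b_\alpha(x)\ge\pi_\alpha(\eta(x))-t$. Moving from $x$ to $z$ costs at most $t$ more.

### C.2 The Modified Predictor

Take $\varphi$ from Lemma B.4. For $q\in[0,1]$, define
$$\sigma_\alpha(z,q)=\min\Big\{\frac{\varphi\big(b_\alpha(z)-q-M\theta(z)\big)}{b_\alpha(z)+t},\ \frac12\,\varphi\Big(\frac1{2K}-M\theta(z)\Big)\Big\}.$$
We call the second entry the *cap*. It is the same for all $\alpha$. The function $\sigma_\alpha$ takes values in $(0,1]$ and is nonincreasing in $q$. By Lemma B.4, its logarithm is Lipschitz in $z$ with constant
$$k(1+2M)\Lambda+\Lambda/t\le4M\Lambda N/t .\tag{7}$$
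For a positive probability vector $p$, put
$$v(z,p)=\sum_{\alpha\in\mathcal P}\sigma_\alpha(z,\pi_\alpha(p))\Big[\mathbf e_j-\big(\pi_\alpha(p)+A\theta(z)\big)(\mathbf e_i+\mathbf e_j)\Big].$$

The map $\zeta\mapsto v(z,\operatorname{softmax}\zeta)$ is bounded by $C$ and is $C$-Lipschitz. Indeed, $q=\pi_\alpha(\operatorname{softmax}\zeta)$ has derivative $q(1-q)$ in $\zeta_j-\zeta_i$. Writing $b=b_\alpha(z)$, we have for almost every $q$
$$q\,|\partial_q\sigma_\alpha|\le\frac{q\min\{1,e^{-k(q-b)}\}}{b+t}\le\frac{b+1/k}{b+t}\le1 .$$

Choose $c_0=c_0(K)>0$ so that $c_0v$ has size and Lipschitz constant at most $1/2$, in the supremum norm on $\mathbb R^K$. By the contraction principle, the equation
$$\zeta(z)=\log f(z)+c_0\,v(z,\operatorname{softmax}\zeta(z))$$
has a unique solution, and it is continuous in $z$. Let $h=\operatorname{softmax}\zeta$. Then $h$ is a predictor, and each entry satisfies $h_l\ge f_l/e\ge e^{-2N}$.

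The cross-entropy is convex in the logits, with gradient $h-w$ at $\zeta$. Therefore
$$\ell(f(z),w)-\ell(h(z),w)\ge c_0\,\langle v(z,h(z)),\,w-h(z)\rangle .\tag{8}$$

### C.3 Bound for the Risk Reduction

Define the conditional gain
$$\mathcal G(\xi)=\frac1{c_0}\,\mathbb E\Big[\max_{z\in B(Z,\rho)}\ell(f(z),W)-\max_{z\in B(Z,\rho)}\ell(h(z),W)\ \Big|\ \xi\Big].$$
Since $D_\rho(h)\ge D^*_\rho$, we have $\mathbb E\,\mathcal G\le\mathcal E_\rho(f)/c_0$.

Fix $\xi$, and write $\mathbb E_\xi$ for expectation over the labels. For each of the finitely many values $w$ of $W$, choose a maximizer $z^w$ of $\ell(h(\cdot),w)$ on $B(Z,\rho)$. Abbreviate
$$q_\alpha=\pi_\alpha(h(z^W)),\quad H_\alpha=h_i(z^W)+h_j(z^W),\quad\sigma_\alpha=\sigma_\alpha(Z,q_\alpha),\quad b_\alpha=b_\alpha(Z),\quad\theta=\theta(Z).$$
Evaluate the loss of $f$ at $z^W$ and apply (8). Since $h_j(z^W)=q_\alpha H_\alpha$, this gives
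$$\mathcal G\ge\sum_\alpha\mathbb E_\xi\Big[\sigma_\alpha(z^W,q_\alpha)\big\{W_j-J_\alpha q_\alpha+A\theta(z^W)(H_\alpha-J_\alpha)\big\}\Big].$$

**Step 1: freezing the coefficients.** Let $\beta=4M\Lambda\rho N/t\le1$. By (7), the ratio $\sigma_\alpha(z^W,q_\alpha)/\sigma_\alpha$ lies in $[e^{-\beta},e^\beta]$. The expression in braces has absolute value at most $1+A$. It changes by at most $2A\Lambda\rho$ when $\theta(z^W)$ is replaced by $\theta$. By the choice of $t$,
$$2\beta(1+A)+2A\Lambda\rho\le20AM\Lambda\rho N/t\le t\le\theta .$$
Hence
$$\mathcal G\ge\sum_\alpha\mathbb E_\xi\Big[\sigma_\alpha\big\{W_j-J_\alpha q_\alpha+A\theta(H_\alpha-J_\alpha)-\theta\big\}\Big].\tag{9}$$

**Step 2: monotonicity of the attack.** Fix $\alpha=(i,j)$ and condition on $Y'=l$. Let $w=\lambda\mathbf e_j+\bar\lambda\mathbf e_l$ and $w'=\lambda\mathbf e_i+\bar\lambda\mathbf e_l$. By optimality,
$$\ell(h(z^w),w)\ge\ell(h(z^{w'}),w),\qquad\ell(h(z^{w'}),w')\ge\ell(h(z^w),w').$$
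When we add these inequalities, the terms with weight $\bar\lambda$ cancel. What remains says that $h_i/h_j$ is at least as large at $z^w$ as at $z^{w'}$. Thus the values $\sigma^w,\sigma^{w'}$ of $\sigma_\alpha$ at the two labels satisfy $\sigma^w\ge\sigma^{w'}$. With $p=\eta(X)$, it follows that
$$\mathbb E_\xi\big[\sigma_\alpha\big(\mathbf 1\{Y=j\}-I_\alpha\pi_\alpha(p)\big)\,\big|\,Y'=l\big]=p_i\,\pi_\alpha(p)\,(\sigma^w-\sigma^{w'})\ge0 .$$
The same argument applies with the two endpoints exchanged. Combine the two inequalities with weights $\lambda$ and $\bar\lambda$, and use (5), to obtain
$$\mathbb E_\xi[\sigma_\alpha W_j]\ge\mathbb E_\xi[\sigma_\alpha(J_\alpha b_\alpha-\theta)].$$
Substituting in (9) gives
$$\mathcal G\ge\sum_\alpha\mathbb E_\xi\big[\sigma_\alpha J_\alpha(b_\alpha-q_\alpha-A\theta)\big]+\theta\,\mathbb E_\xi\sum_\alpha\sigma_\alpha(AH_\alpha-2).\tag{10}$$

**Step 3: the last sum is nonnegative.** We show that some pair maximizing $\sigma_\alpha$ has $H_\alpha\ge1/(2K^2)$. This suffices, because $A/(2K^2)=4K\ge2|\mathcal P|$.

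If $h_m(z^W)\ge1/(2K^2)$, then every pair has $H_\alpha\ge1/(2K^2)$. Otherwise choose $l\ne m$ with $h_l(z^W)\ge1/K$, and take $\alpha=(l,m)$. Then $H_\alpha\ge1/K$, $q_\alpha\le1/(2K)$ and $b_\alpha\ge1/K$. Since $b_\alpha+t\le2$, this $\sigma_\alpha$ equals the cap, so it is maximal.

**Step 4: the remaining negative terms are exponentially small.** Put $u_\alpha=b_\alpha-q_\alpha-M\theta$. The terms of the first sum in (10) are $\sigma_\alpha J_\alpha(u_\alpha+\theta)$. If $u_\alpha\ge-\theta$, such a term is at least $\sigma_\alpha J_\alpha(u_\alpha)_+$. Otherwise $u_\alpha\le-t\le-1/k$, and by Lemma B.4 its absolute value is at most
$$|u_\alpha|\,e^{-k|u_\alpha|}/(kt)\le e^{-N}.$$
We conclude that, for almost every $\xi$,
$$\mathcal G+2Ke^{-N}\ \ge\ Q:=\sum_\alpha\mathbb E_\xi\big[\sigma_\alpha J_\alpha(u_\alpha)_+\big]\ \ge\ 0 .\tag{11}$$

### C.4 Bound near a Clean Input

Now let $\xi$ belong to the event $\Omega_m=\{X\in\mathcal X_m,\ \bar\lambda\le\rho/4\}$, and write $g=\eta(X)$. Then $\|Z-X\|\le\rho/2$. Thus (6) applies at $Z$, and $B(X,\rho/2)\subset B(Z,\rho)$.

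**The discrepancies are small.** Suppose that $u_\alpha>0$ for some label. Then $b_\alpha\ge2t$ and $u_\alpha\le b_\alpha$. Since $M\theta\le2Mt\le1/(4K)$, the cap is at least $1/(8K)$. Hence $\sigma_\alpha\ge u_\alpha/(8Kb_\alpha)$. By (6), we also have $g_j\ge\pi_\alpha(g)/K\ge b_\alpha/(2K)$. Finally, $J_\alpha\ge1/2$ when $Y=j$. These bounds give
$$\mathbb E_\xi\big[(u_\alpha)_+^2\mid Y=j\big]\le32K^2Q\qquad\text{whenever }g_j>0 .\tag{12}$$
If $u_\alpha\le0$ for every label, (12) is trivial.

**The predictor $h$ is close to $g$.** Let $\underline h_j$ be the minimum of $h_j$ on $B(Z,\rho)$. When $Y=j$,
$$\lambda\log\frac1{h_j(z^W)}+2N\bar\lambda\ \ge\ \ell(h(z^W),W)\ \ge\ \lambda\log\frac1{\underline h_j}.$$
Since $2N\bar\lambda/\lambda\le\rho N\le t$, it follows that $h_j(z^W)\le\underline h_j+t$. In addition, Lemma B.3 and (6) give, for every label and every $\alpha\in\mathcal P$,
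$$g_jh_i(z^W)-g_ih_j(z^W)\le(u_\alpha)_++Ct .\tag{13}$$

When $Y=m$, sum (13) over the pairs $(i,m)$. The left sides add up to $g_m-h_m(z^W)$, so
$$(g_m-\underline h_m)_+\le\sum_{i\ne m}(u_{(i,m)})_++Ct .$$
When $Y=j\ne m$, apply (13) to the pair $(m,j)$. It gives
$$g_m\big(g_j-h_j(z^W)\big)\le(u_{(m,j)})_++Ct+g_j\big(g_m-h_m(z^W)\big).$$
Since $g_m\ge1/K$, we obtain
$$(g_j-\underline h_j)_+\le C\big[(u_{(m,j)})_++t+(g_m-\underline h_m)_+\big].$$

The left sides of these two bounds depend only on $\xi$. Square them, average over $Y'$ and use (12). Classes with $g_j=0$ contribute nothing. We find
$$S:=\sum_j(g_j-\underline h_j)_+\le C(t+\sqrt Q),\qquad\|h(z)-g\|_1\le2S\quad\text{on }B(Z,\rho).\tag{14}$$

**The predictor $f$ is close to $h$.** Fix $z\in B(X,\rho/2)$. In this paragraph all quantities are evaluated at $z$, with $q_\alpha=\pi_\alpha(h(z))$. The vector $f$ is proportional to $(h_le^{-c_0v_l})_l$, and $|c_0v_l|\le1/2$. Hence
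$$\|f-h\|_1\le C\sum_lh_l|v_l|\le C\sum_\alpha\sigma_\alpha(2q_\alpha+A\theta)\le C\sum_\alpha\frac{q_\alpha+t}{b_\alpha+t}\,\varphi(b_\alpha-q_\alpha).$$
If $q_\alpha\le b_\alpha$, the summand is at most $b_\alpha-q_\alpha+t$. If $q_\alpha>b_\alpha$, it is at most $2t$, because $(q_\alpha+t)e^{-k(q_\alpha-b_\alpha)}\le b_\alpha+2t$. By (6), Lemma B.3 and (14), we have $b_\alpha-q_\alpha\le t+2KS$. Thus $\|f(z)-h(z)\|_1\le C(t+S)$.

Together with (11) and (14), this shows that on $\Omega_m$,
$$\max_{z\in B(X,\rho/2)}\|f(z)-\eta(X)\|_1^2\le C\big[t^2+\mathcal G+2Ke^{-N}\big].\tag{15}$$

### C.5 Proof of Theorems 3.1 and 3.2

Both sides of (15) are measurable and do not involve the choice of maximizers. Integrate over $\Omega_m$. By (11), $\mathcal G+2Ke^{-N}$ is almost surely nonnegative, so its integral over $\Omega_m$ is at most $\mathcal E_\rho(f)/c_0+2Ke^{-N}$. Since $\lambda$ is independent of $X$,
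$$\mathbb E\Big[\mathbf 1\{X\in\mathcal X_m\}\max_{z\in B(X,\rho/2)}\|f(z)-\eta(X)\|_1^2\Big]\le C\Big[t^2+\frac{\mathcal E_\rho(f)+e^{-N}}{\mathbb P(\bar\lambda\le\rho/4)}\Big].$$
Apply Lemma B.2 and (4), and sum over $m$. This proves Theorem 3.1.

For Theorem 3.2, take $\omega$ from Lemma B.1 and choose $r$ with $r\omega(r)=\rho N$. The first two terms in Theorem 3.1 then both equal $(4L)^{4/(s+2)}(\rho N)^{2s/(s+2)}$. ∎

## D Lower Bounds

In this appendix $K=2$, and we identify $f$, $\eta$ and $W$ with their first entries.

### D.1 Proof of Theorem 3.4

We place the data on a short circular arc. Robustness forces a good predictor to be nearly constant across the thin region between the arc and its chord. Its values on the arc are then those of the mixed labels.

**The distribution.** Define $w$ and $\tau$ by
$$\tau=Lw^s/4,\qquad\rho=400\,w^2\tau .$$
Then $\tau$ is a constant multiple of $\rho^{s/(s+2)}$. For small $\rho$ we have $w\le1/2$ and $\tau\le1/400$, so $\rho\le w^2$. Let $\psi(u)=\sqrt{1-w^2u^2}$, let $T$ be uniform on $[-1,1]$, and set
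$$X=(wT,\psi(T),0,\dots,0),\qquad\eta(X)=\tfrac34-\tau T^2 .$$

This distribution is in $\mathcal H(s,L)$. For $s\le1$, use $|T^2-T_0^2|\le4|T-T_0|^s$. For $s>1$, the gradient has norm at most $2\tau/w\le L$, and the remainder is $\tau(T-T_0)^2\le4\tau|T-T_0|^s$.

Let $U=\lambda T+\bar\lambda T'$, and define
$$G(U)=\mathbb E[\lambda T^2+\bar\lambda T'^2\mid U]=U^2+\mathbb E[\lambda\bar\lambda(T-T')^2\mid U].$$
Neither $G$ nor the law of $U$ depends on $\rho$. The law of $U$ is equivalent to that of $T$. Hence $\gamma_0:=\mathbb E[G(T)-T^2]>0$. Put
$$g=\mathbb E[W\mid U]=\tfrac34-\tau G(U),\qquad\bar\eta=\mathbb E[W\mid\xi].$$
Both lie in $[3/4-\tau,3/4]$.

Let $\rho\to0$ along any sequence, with predictors satisfying $\mathcal E_\rho(f)\le\rho^{a+2}=o(\tau^2)$. Let $F(u)=f(wu,\psi(u),0,\dots,0)$ be the value of $f$ on the arc. Let $\operatorname{osc}(z)$ be the maximum minus the minimum of $f$ on $B(z,\rho)$.

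**Step 1: robustness penalizes oscillation.** This step is the nonlocal total variation of Bungert et al. (2023). Given $\xi$, each of the events $W=0$ and $W=1$ has probability at least $1/16$. When $W=1$, the attack raises the loss by at least $f(Z)-\min_{B(Z,\rho)}f$. When $W=0$, it raises the loss by at least $\max_{B(Z,\rho)}f-f(Z)$. Therefore
$$D_\rho(f)\ge\mathbb E\,\ell(f(Z),W)+\tfrac1{16}\,\mathbb E\operatorname{osc}(Z).\tag{16}$$

**Step 2: oscillation controls the values on the arc.** Let $V=\psi(U)-Z_2\in[0,w^2]$ be the depth of $Z$ below the arc. Given $(U,\lambda)$, the difference $\delta=T-T'$ is uniform on an interval containing $0$, and
$$V=\psi(U)-\lambda\psi(U+\bar\lambda\delta)-\bar\lambda\psi(U-\lambda\delta).$$
This is a strictly convex function of $\delta$, with minimum $0$ at $\delta=0$. The length of $\{\delta:V\le y\}$ is therefore concave in $y\ge0$. So $V$ has a nonincreasing conditional density.

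Let $\mathbf n$ be the second coordinate vector of $\mathbb R^d$. Moving from $Z$ to the arc in vertical steps of length at most $\rho$ gives
$$|f(Z)-F(U)|\le\sum_{0\le l\le w^2/\rho}\mathbf 1\{V\ge l\rho\}\operatorname{osc}(Z+l\rho\,\mathbf n).$$
Because the conditional density of $V$ is nonincreasing, each summand has expectation at most $\mathbb E\operatorname{osc}(Z)$. There are at most $2w^2/\rho$ summands, so
$$\mathbb E|f(Z)-F(U)|\le\frac{\mathbb E\operatorname{osc}(Z)}{200\,\tau}.\tag{17}$$

**Step 3: a lower bound on the risk.** The second derivative of $\ell(\cdot,\bar\eta)$ is at least $1$. Hence
$$\ell(f(Z),\bar\eta)\ge\ell(g,\bar\eta)+\frac{g-\bar\eta}{g(1-g)}\,(f(Z)-g)+\tfrac12(f(Z)-g)^2 .$$
The coefficient of the linear term has mean zero given $U$, and its absolute value is at most $16\tau/3$. The expectation of that term is therefore at least $-(16\tau/3)\,\mathbb E|f(Z)-F(U)|$. By (16) and (17),
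$$D_\rho(f)\ge\mathbb E\,\ell(g,W)+\tfrac1{32}\,\mathbb E\operatorname{osc}(Z)+\tfrac12\,\mathbb E(f(Z)-g)^2 .\tag{18}$$

**Step 4: an upper bound on the optimal risk.** For a Lipschitz function $\tilde G:\mathbb R\to[0,1]$, consider the predictor $z\mapsto3/4-\tau\tilde G(z_1/w)$. The loss is $4$-Lipschitz in the prediction on $[5/8,3/4]$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$D_\rho^*\le\mathbb E\,\ell(g,W)+\tfrac{16}3\tau^2\,\mathbb E\big(G(U)-\tilde G(U)\big)^2+4\tau\operatorname{Lip}(\tilde G)\,\frac\rho w .\tag{19}$$
Here $\rho/w=400w\tau=o(\tau)$. Lipschitz functions are dense in $L^2$ of the law of $U$, so $D_\rho^*\le\mathbb E\,\ell(g,W)+o(\tau^2)$.

**Step 5: conclusion.** By (18) and Step 4, both $\mathbb E\operatorname{osc}(Z)$ and $\mathbb E(f(Z)-g)^2$ are $o(\tau^2)$. By (17), $\mathbb E|F(U)-g|=o(\tau)$. Since the laws of $T$ and $U$ are equivalent,
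$$\frac{3/4-F(T)}\tau\longrightarrow G(T)\quad\text{in probability}.$$

The constant $\omega\equiv\tau$ is a chord modulus. Theorem 3.1 with $r=1$ therefore gives $\mathbb E(F(T)-\eta(X))^2=O(\tau^2)$. So the convergence above also holds in $L^1$, and $\mathbb P(F(T)\le1/2)=O(\tau^2)$. It follows that
$$\text{accuracy}-\text{mean confidence}=\mathbb E[\eta(X)-F(T)]+O(\tau^2)=(\gamma_0+o(1))\,\tau .$$
The sequence was arbitrary, which proves the theorem. ∎

### D.2 Proof of Theorem 3.5

The upper bound follows from Theorem 3.2 and (1). The lower bound of order $\rho^{2s/(s+2)}$ follows from Theorem 3.4 and (1), since predictors with arbitrarily small excess risk exist.

For the other term, let $X$ be uniform on the sphere and let $\eta\equiv3/4$. Since $\mathbb E[W\mid Z]=3/4$, the constant predictor $3/4$ minimizes $D_\rho$ for every $\rho\ge0$. We have $1-\|Z\|^2=\lambda\bar\lambda\|X-X'\|^2$. Also, $\mathbb E\|X-X'\|^{-2a}$ is finite because $d-1>2a$. Lemma B.2 gives
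$$\mathbb P(1-\|Z\|^2\le u)\le Cu^a\qquad(u>0).\tag{20}$$

Let $\mathcal S$ be a spherical cap of Euclidean radius at least $\rho$ and of probability $p$. Set
$$f(z)=\tfrac34-\tfrac18\big(1-\operatorname{dist}(z,\mathcal S)/\rho\big)_+ .$$
Then $\mathrm{CE}(f)^2=\mathbb E(f(X)-3/4)^2\ge p/64$.

The robust loss of $f$ exceeds that of the constant predictor by at most $1$, and only when $\operatorname{dist}(Z,\mathcal S)\le2\rho$. In that case $\|Z\|\ge1-2\rho$, and $Z/\|Z\|$ lies in the concentric cap with five times the radius. The direction of $Z$ is uniform and independent of its norm. By (20), $\mathcal E_\rho(f)\le C_1p\rho^a$.

Take $p=\min\{1,\varepsilon/(C_1\rho^a)\}$. This choice is available unless $p$ is smaller than the probability of a cap of radius $\rho$. In that case $\varepsilon/\rho^a=O(\rho)$, and the term $\rho^{2s/(s+2)}$ already dominates. This proves the lower bound.

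The final assertion follows by balancing the two terms at $\rho=\varepsilon^{(s+2)/(2s+a(s+2))}$. ∎

### D.3 Proof of Proposition 3.7

For (i) and (ii), the constant $3/4$ minimizes both objectives. Take a smooth function $\chi:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $\chi(0)=1$. Let
$$f_u(z)=\tfrac34-\tfrac18\,\chi\big((1-\|z\|^2)/u\big).$$
This predictor equals $5/8$ on the sphere, so its clean ECE is $1/8$. By (20), its excess Mixup risk is $O(u^a)$ and its gradient penalty is $O(\rho\,u^{a/q-1})$. Let $u\to0$.

For (iii), use the notation of Appendix D.1 with $X=T$, $Z=U$, $w=1$ and $\tau=1/8$. Since $g=\mathbb E[W\mid Z]$, we have
$$D_\rho(f)\ge\mathbb E\,\ell(g,W)+\tfrac12\,\mathbb E(f(U)-g)^2 .$$
The comparison (19) remains valid, and it shows that $D^*_\rho\to\mathbb E\,\ell(g,W)$ as $\rho\to0$. Hence $f(T)\to3/4-G(T)/8$ in probability. This limit is at least $5/8$. By bounded convergence, accuracy minus mean confidence tends to $\gamma_0/8>0$. ∎

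## E Generalization Analysis

We prove Corollary 3.8 by bounding $\mathbb E\,\mathcal E_\rho(\hat f)$.

**Approximation.** Take $f$ with $D_{\rho+\gamma}(f)\le D^*_{\rho+\gamma}+\gamma$. Replace it by $(1-\gamma)f+\gamma/K$, at a cost of at most $2\gamma$. Averaging $\log f$ over balls of radius $\gamma$ gives the logits of a predictor in $\mathcal F_n$. By convexity of the loss in the logits, its risk $D_\rho$ is at most $D^*_{\rho+\gamma}+3\gamma$.

The function $\rho\mapsto D^*_\rho$ is nondecreasing, with values in $[0,\log K]$. Averaging over the random radius therefore gives
$$\mathbb E\big[D^*_{\rho+\gamma}-D_\rho^*\big]\le\frac{\gamma\log K}{\rho_n}.$$

**Estimation.** On $\mathcal F_n$, the robust loss is at most $2B_n$. It is $2$-Lipschitz in the logits, for the supremum norm on $B(0,2)$. In that norm the logits have a $\gamma$-net of log-cardinality $O((B_n/\gamma^2)^d)$ (Kolmogorov and Tikhomirov, 1959). The blends are independent. By Hoeffding's inequality and a union bound, the expected uniform deviation of the empirical robust risk is
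$$O\big(\gamma+B_n^{1+d/2}\gamma^{-d}n^{-1/2}\big)=O\big(B_n^{1+d/2}\gamma\big).$$
Passing to a class within Hausdorff distance $\gamma$ changes the approximation and estimation errors by $O(\gamma)$.

**Conclusion.** These bounds give $\mathbb E\,\mathcal E_\rho(\hat f)\le C(\log n)^C\gamma/\rho_n$. By Theorem 3.2,
$$\mathbb E\,\Delta_\rho(\hat f)^2\le C(\log n)^C\big[\rho_n^{2s/(s+2)}+\gamma\,\rho_n^{-a-1}\big].$$
Both terms in brackets equal $\gamma^{2s/\nu}=n^{-s/((d+1)\nu)}$. ∎
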